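\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\Proof}{\noindent{\bf Proof.}\ }
\newcommand{\eop}{~~\rule{1mm}{2mm}\par\medskip}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\RR}{{\mathbb R}}

\title{The initial data which can be controlled to zero in thermal systems with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Halanay and Pandolfi proved that the Coleman--Gurtin equation with a $C^1$ memory kernel has initial data which cannot be steered to zero at time $T$, provided that the resolvent kernel satisfies $R(T)\neq0$. We determine all the data which can be so steered, on a bounded $C^2$ region with $L^2$ Dirichlet controls on the whole boundary. When $R(T)\ne0$, they are the functions $\xi\in L^2$ such that $A^{-1}\xi$ is reachable for the memoryless heat equation, $A$ being the Dirichlet Laplacian. This set is the same for all such kernels and times. It consists of analytic functions, and on an interval it is given by a weighted Bergman condition. The description fails whenever $R(T)=0$, but for every nonzero kernel analytic on $[0,T]$ it holds with a suitable power $A^{-m}$. For an arbitrary $C^1$ kernel and time we prove an alternative: either no nonzero datum which vanishes on an open set is controllable to zero, on any region, or the system is null controllable on every sufficiently small region. For balls we identify the critical radius.
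\end{abstract}

\section{Introduction}

We study the Coleman--Gurtin model of heat conduction,
\begin{equation}\label{eq:CG}
w_t=\Delta w+\int_0^t M(t-s)\Delta w(s)\dd s,\qquad w(0)=\xi,\qquad w=f\ \mbox{ on }\Gamma=\partial\Omega .
\end{equation}
The positive coefficient of the first Laplacian has been normalized to $1$ by a change of the time scale. Throughout, $\Omega\subset\RR^d$ is a bounded connected open set with $C^2$ boundary, $T>0$, and $M\in C^1[0,T]$ is real. The datum $\xi\in L^2(\Omega)$ and the control $f\in L^2(0,T;L^2(\Gamma))$ may be complex. We write $\star$ for convolution on the half-line. The resolvent kernel $R\in C^1[0,T]$ is defined by $R=M-M\star R$.

Let $A=\Delta$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$, and let $X$ be the completion of $L^2(\Omega)$ in the norm $\|A^{-1}\cdot\|_{L^2(\Omega)}$. Solutions are understood as in \cite{HP14,HP15}: problem (\ref{eq:CG}) has exactly one, and it belongs to $L^2(0,T;L^2(\Omega))\cap C([0,T];X)$.

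\begin{Definition}
The set $\cC(M,T)$ consists of those $\xi\in L^2(\Omega)$ for which some control gives $w(T)=0$ in $X$. The system is null controllable at time $T$ when $\cC(M,T)=L^2(\Omega)$.
\end{Definition}

The main theorem of Halanay and Pandolfi \cite{HP14} states that
\begin{equation}\label{eq:HP}
R(T)\neq0\quad\Longrightarrow\quad \cC(M,T)\neq L^2(\Omega).
\end{equation}
It leaves two questions: which data belong to $\cC(M,T)$, and what happens when $R(T)=0$?

Let $\cR\subset X$ be the space of the states which the \emph{memoryless} heat equation reaches from $0$ with controls in $L^2(0,T;L^2(\Gamma))$. This space does not depend on $T$. We put
\[
\cN_m=\{\xi\in L^2(\Omega):\ A^{-m}\xi\in\cR\},\qquad m=1,2,\dots
\]
These spaces depend only on $\Omega$. Our main result is the following.

\begin{Theorem}\label{th:main}
Let $M\in C^1[0,T]$.
\begin{enumerate}
\item We always have $\cN_1\subseteq\cC(M,T)$, and
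\[
\cC(M,T)=\cN_1\quad\Longleftrightarrow\quad R(T)\neq0 .
\]
\item If $M$ is real analytic on $[0,T]$ and not identically zero then, whatever the value of $R(T)$, we have $\cC(M,T)=\cN_m$ for some $m\geq1$.
\end{enumerate}
\end{Theorem}

Thus the hypothesis in (\ref{eq:HP}) holds exactly when the set of controllable data is as small as it can be. To make the result concrete, we introduce
\[
\cE(\Omega)=\{x+iy\in{\mathbb C}^d:\ x\in\Omega,\ |y|<{\rm dist}(x,\Gamma)\}.
\]

\begin{Corollary}\label{cor}
Suppose either that $R(T)\neq0$ and $m=1$, or that $M$ and $m$ are as in item 2 of Theorem~\ref{th:main}.
\begin{enumerate}
\item Every $\xi\in\cC(M,T)$ extends holomorphically to $\cE(\Omega)$. In particular, no nonzero datum which vanishes on a set of positive measure can be controlled to zero at time $T$.
\item Let $\Omega=(-1,1)$ and $\xi\in L^2(-1,1)$. Then $\xi\in\cC(M,T)$ if and only if $\xi$ extends holomorphically to the square $Q=\{x+iy:|x|+|y|<1\}$ and
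\[
\int_Q|\xi(x+iy)|^2\,(1-|x|-|y|)^{4m}\dd x\dd y<\infty .
\]
\end{enumerate}
\end{Corollary}

The next result covers every kernel and every time. Let $\Phi(\lambda)=y(T)$, where $y$ solves the scalar problem
\begin{equation}\label{eq:scalar}
y'=-\lambda(y+M\star y),\qquad y(0)=1 .
\end{equation}
We define
\[
\rho=\sup\{c\geq0:\ \Phi(\mu^2)=O(e^{-c\mu})\mbox{ as }\mu\to+\infty\}\in[0,+\infty].
\]
This number depends on $M$ and $T$, but not on $\Omega$ or $d$. We shall see that $\lambda\Phi(\lambda)\to-R(T)$ as $\lambda\to+\infty$, so that $R(T)\neq0$ implies $\rho=0$.

\begin{Theorem}\label{th:alt}
Let $M\in C^1[0,T]$.
\begin{enumerate}
\item If $\rho=0$, then an element of $\cC(M,T)$ which vanishes on a nonempty open subset of $\Omega$ is identically zero.
\item If $\Omega$ contains a ball of radius $r>\rho$, then (\ref{eq:CG}) is not null controllable at time $T$.
\item If ${\rm diam}\,\Omega<2\rho$, then (\ref{eq:CG}) is null controllable at time $T$.
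\end{enumerate}
For each $T$, every value $\rho\in[0,+\infty]$ is attained by a nonzero $M\in C^\infty[0,T]$.
\end{Theorem}

On a ball of radius $r$, in any dimension, null controllability therefore holds if $r<\rho$ and fails if $r>\rho$. We do not decide the case $r=\rho$ nor, for other regions, the case in which $\rho$ lies between the inradius and half the diameter.

\subsection{Comments and references}

The first kernels for which null controllability fails were found in \cite{GI,HP12}. After \cite{HP14}, the paper \cite{HP15} gave a proof of (\ref{eq:HP}) in any dimension, for boundary and interior controls. It reduces the problem to reachability for the memoryless equation and then uses the interior smoothness of reachable states. This reduction, recalled in Lemma~\ref{le:red}, is our starting point. A class of possibly singular kernels is treated in \cite{P19}, where null controllability is shown to fail outside a discrete set of times.

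For equations in which the memory acts on $w$ rather than on $\Delta w$, Wang, Zhang and Zuazua \cite{WZZ1,WZZ2} decomposed the flow and studied observability when the kernel is analytic. The fact that $k\not\equiv0$, in Step 5 of Section~\ref{sec:main}, is the counterpart of \cite[Proposition~2.4]{WZZ1}. Souza and Vanlaere \cite{SV} disprove null controllability for smooth space-dependent kernels, under finite order nonvanishing conditions at the final time. Positive results for kernels $K(t,s,x)$ which decay rapidly as $t\to T$ are in \cite{AFS,TG}.

The negative results just listed assert that some datum is not controllable. To our knowledge, the set $\cC(M,T)$ had not been identified, even for $M\equiv1$ on an interval. Note also that Theorem~\ref{th:alt} needs no finite order condition.

We use several facts and ideas from the study of $\cR$. The restriction of the heat semigroup to $\cR$ was used in \cite{ELT}, the role of $\cE(\Omega)$ was shown in \cite{SW}, and the use of the Cauchy formula on a square to produce reachable states comes from \cite{DE}. Item 2 of Corollary~\ref{cor} rests on the theorem of Hartmann and Orsoni \cite{HO}: for $\Omega=(-1,1)$, the space $\cR$ consists of the restrictions of the functions which are holomorphic and square integrable on $Q$. The main new tool is the multiplier estimate in Lemma~\ref{le:mult}, which is what allows kernels that are only $C^1$.

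\section{Preliminaries}

We put $B=-A$. Functions of $B$ are defined on $X$ by expansion in eigenfunctions. The letter $C$ denotes constants which may change from line to line.

Let $D:L^2(\Gamma)\to L^2(\Omega)$ be harmonic extension, and consider the bounded operator
\[
\Lambda:L^2(0,\infty;L^2(\Gamma))\to X,\qquad \Lambda h=B\int_0^\infty e^{-\tau B}Dh(\tau)\dd\tau .
\]
The solution of $\theta_t=\Delta\theta$ with initial datum $\eta$ and boundary value $f$ is
\begin{equation}\label{eq:heat}
\theta(t)=e^{-tB}\eta+\Lambda\big(f(t-\cdot){\bf 1}_{(0,t)}\big).
\end{equation}
The heat equation is null controllable in time $t\le1$ with cost $Ce^{C/t}$. This is proved in \cite{FZ} for interior controls. For boundary controls, apply that result in a ball containing $\overline\Omega$, with a control supported outside $\overline\Omega$, and take the trace on $\Gamma$. So, for $\eta\in L^2(\Omega)$ and $0<t\le1$, there is $h$ such that
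\begin{equation}\label{eq:cost}
e^{-tB}\eta=\Lambda h,\qquad {\rm supp}\,h\subseteq[0,t],\qquad \|h\|\le Ce^{C/t}\|\eta\|_{L^2(\Omega)} .
\end{equation}

\begin{Lemma}\label{le:R}
For every $T>0$, the reachable space $\cR$ is the range of $\Lambda$. With the norm $\|\eta\|_\cR=\min\{\|h\|:\Lambda h=\eta\}$ it is a separable Hilbert space, continuously embedded in $X$, on which $e^{-tB}$ is a strongly continuous contraction semigroup. For ${\rm Re}\,z>0$, the function $z\mapsto e^{-zB}\in\cL(X,\cR)$ is holomorphic, and
\begin{equation}\label{eq:complex}
\|e^{-zB}\|_{\cL(X,\cR)}\le Ce^{C/{\rm Re}\,z}.
\end{equation}
\end{Lemma}
\Proof
We have $e^{-tB}\Lambda h=\Lambda\big(h(\cdot-t){\bf 1}_{(t,\infty)}\big)$. Hence $\Lambda(h{\bf 1}_{(T,\infty)})\in e^{-TB}X$. By (\ref{eq:cost}), this element is also the image of a function supported in $[0,T]$, which proves the first statement. The same identity gives the semigroup statement, since right translations are isometric and strongly continuous. For the last statement, write $e^{-zB}=e^{-tB}e^{-(z-t)B}$ with $t<{\rm Re}\,z$. The second factor is holomorphic with values in $\cL(X,L^2(\Omega))$, with norm at most $1/({\rm Re}\,z-t)$. Now use (\ref{eq:cost}), taking $t=\min\{1,{\rm Re}\,z/2\}$ for the estimate.\eop

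In particular, $\cR$ contains the eigenfunctions of $B$. By the Pettis theorem, a function with values in $\cR$ which is measurable in $X$ is measurable in $\cR$. So its integral belongs to $\cR$ whenever its $\cR$-norm is integrable.

The following fact is known, see \cite{SW}. We include the argument for our class of controls. It uses the heat kernel $G_t$ of $\RR^d$, which satisfies
\begin{equation}\label{eq:gauss}
|G_t(x+iy)|=(4\pi t)^{-d/2}e^{-(|x|^2-|y|^2)/4t}.
\end{equation}

\begin{Lemma}\label{le:anal}
Every $\eta\in\cR\cap L^2(\Omega)$ extends holomorphically to $\cE(\Omega)$.
\end{Lemma}
\Proof
Let $\eta=\theta(T)$, where $\theta\in L^2((0,T)\times\Omega)$ solves the heat equation and $\theta(0)=0$. Let $\Omega'\Subset\Omega$ be open, and let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $\overline{\Omega'}$. Then $(\partial_t-\Delta)(\chi\theta)=\theta\Delta\chi-2\,{\rm div}(\theta\nabla\chi)$ in $\RR^d$. So, for $x\in\Omega'$,
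\[
\eta(x)=\int_0^T\!\!\int_{\Omega\setminus\Omega'}\big[G_{T-t}(x-x')\Delta\chi(x')-2\nabla G_{T-t}(x-x')\cdot\nabla\chi(x')\big]\theta(x',t)\dd x'\dd t .
\]
By (\ref{eq:gauss}), the right side is holomorphic in $\cE(\Omega')$. These sets exhaust $\cE(\Omega)$.\eop

\subsection{Projection on the eigenfunctions}

Let $\{\phi_n\}$ be a real orthonormal basis of $L^2(\Omega)$ with $B\phi_n=\lambda_n\phi_n$ and $0<\lambda_1\le\lambda_2\le\cdots$. We put $a=R(0)$, $L=R'$ and, for $0\le\tau\le T$,
\begin{equation}\label{eq:k}
k(\tau)=e^{a\tau}\Big[-R(T-\tau)+\sum_{j\geq1}\frac{\tau^j}{j!}\big(L^{\star j}-R\star L^{\star j}\big)(T-\tau)\Big].
\end{equation}
Since $|L^{\star j}|\le C^j$ on $[0,T]$, the series converges uniformly, even after division by $\tau$. The next lemma is essentially contained in \cite{HP14,HP15}.

\begin{Lemma}\label{le:red}
We have
\begin{equation}\label{eq:Phi}
\Phi(\lambda)=e^{(a-\lambda)T}+\int_0^Tk(\tau)e^{-\lambda\tau}\dd\tau .
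\end{equation}
A function $\xi\in L^2(\Omega)$ belongs to $\cC(M,T)$ if and only if $\Phi(B)\xi\in\cR$.
\end{Lemma}
\Proof
Solving (\ref{eq:CG}) for $\Delta w$ and integrating by parts gives
\[
w_t=\Delta w+aw+L\star w-R(t)\xi ,
\]
which is the equation that defines the solutions in \cite{HP14}. The Fourier coefficients of $w$ therefore satisfy
\[
w_n'=(a-\lambda_n)w_n+L\star w_n-R\,\xi_n-g_n,\qquad g_n(t)=\int_\Gamma f(t)\,\partial_\nu\phi_n\dd\Gamma .
\]
Let $e_j(t)=t^je^{(a-\lambda)t}/j!$, so that $e_0\star e_j=e_{j+1}$. The solution of $z'=(a-\lambda)z+L\star z$, $z(0)=1$, is $z_\lambda=e_0+\sum_{j\ge1}L^{\star j}\star e_j$. Equivalently,
\[
z_\lambda(t)=e^{(a-\lambda)t}+\int_0^te^{(a-\lambda)\tau}J(t,\tau)\dd\tau,\qquad J(t,\tau)=\sum_{j\ge1}\frac{\tau^j}{j!}L^{\star j}(t-\tau).
\]
The same transformation applied to (\ref{eq:scalar}) gives $y=z_\lambda-R\star z_\lambda$, and (\ref{eq:Phi}) follows. Moreover $w_n(T)=\Phi(\lambda_n)\xi_n-(z_{\lambda_n}\star g_n)(T)$.

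The $n$-th coefficient of $\Lambda h$ is $-\int_0^\infty e^{-\lambda_n\tau}\int_\Gamma h(\tau)\partial_\nu\phi_n\dd\Gamma\dd\tau$. So Fubini's theorem gives $w(T)=\Phi(B)\xi+\Lambda h$, where $h=0$ for $\tau>T$ and
\[
h(\tau)=e^{a\tau}\Big[f(T-\tau)+\int_\tau^TJ(t,\tau)f(T-t)\dd t\Big],\qquad 0<\tau<T .
\]
This is a Volterra equation of the second kind with a continuous kernel. Hence $f\mapsto h$ is a bijection of $L^2(0,T;L^2(\Gamma))$, and $\Lambda h$ runs over $\cR$.\eop

Since $k$ is continuous, (\ref{eq:Phi}) gives $\lambda\Phi(\lambda)\to k(0)=-R(T)$ as $\lambda\to+\infty$.

\section{The proof of Theorem~\ref{th:main}}\label{sec:main}

By Lemma~\ref{le:red}, we have to show that $B\Phi(B)$ preserves $\cR$ and, when $R(T)\neq0$, that it can be inverted there up to a smoothing operator. Formula (\ref{eq:k}) contains $R'$, which is only continuous, so we cannot integrate by parts in (\ref{eq:Phi}). The first two steps provide a substitute.

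\subparagraph{Step 1: smoothing in the reachable space.}

\begin{Lemma}\label{le:gevrey}
For $0<\tau\le1$ we have $\|B^2e^{-\tau B}\|_{\cL(\cR)}\le C\tau^{-4}$.
\end{Lemma}
\Proof
Consider the subharmonic function $\log\|e^{-zB}\|_{\cL(\cR)}$ on the disc $|z-\tau|\le\tau/2$. By Lemma~\ref{le:R}, it is at most $C/\tau$ on the disc and at most $0$ on the real diameter. In either half-disc, the harmonic measure of the semicircle at a point $z$ with $|z-\tau|\le\tau/4$ is
\[
\frac2\pi\left|\arg\frac{\tau/2+(z-\tau)}{\tau/2-(z-\tau)}\right|\le C\,\frac{|z-\tau|}{\tau}.
\]
The maximum principle gives $\|e^{-zB}\|_{\cL(\cR)}\le C$ for $|z-\tau|\le\tau^2/4$, with $C$ independent of $\tau$. The lemma is the Cauchy estimate for the second derivative on this smaller disc.\eop

\subparagraph{Step 2: a class of multipliers of $\cR$.}

We use McIntosh's quadratic estimates (\cite{Mc}, see also \cite[Ch.~7]{Haase}). Let $\psi(z)=z(1+z)^{-2}$. If $-B$ generates a strongly continuous contraction semigroup on a Hilbert space and $B$ is injective, then
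\begin{equation}\label{eq:quad}
C^{-1}\|\eta\|^2\le\int_0^\infty\|\psi(tB)^j\eta\|^2\,\frac{\dd t}{t}\le C\|\eta\|^2,\qquad j=1,2 .
\end{equation}
By Lemma~\ref{le:R}, this applies in $\cR$: the generator there is a restriction of $-B$, so it is injective.

\begin{Lemma}\label{le:mult}
Let $0<\delta\le1$, $\ell\in C[0,\delta]$ and
\[
S(\lambda)=\lambda\int_0^\delta\tau\,\ell(\tau)e^{-\lambda\tau}\dd\tau .
\]
Then $S(B)$ is bounded on $X$ and on $\cR$. Both norms are at most $C\|\ell\|_\infty$, where $C$ depends only on $\Omega$.
\end{Lemma}
\Proof
The bound on $X$ follows from $|S(\lambda)|\le\delta\|\ell\|_\infty$ for $\lambda>0$. For $0<\varepsilon<\delta$, let
\[
S_\varepsilon=\int_\varepsilon^\delta\tau\,\ell(\tau)Be^{-\tau B}\dd\tau\in\cL(\cR).
\]
This operator commutes with $\psi(tB)$. We have
\[
Be^{-\tau B}\psi(tB)=t^{-1}\big[tB(1+tB)^{-1}\big]^2e^{-\tau B}=t\,(1+tB)^{-2}B^2e^{-\tau B}.
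\]
The operator $(1+tB)^{-1}$ is a contraction on $\cR$. So the second expression has norm at most $4/t$ and, by Lemma~\ref{le:gevrey}, the third has norm at most $Ct\tau^{-4}$. Hence, for every $t>0$,
\[
\|S_\varepsilon\psi(tB)\|_{\cL(\cR)}\le C\|\ell\|_\infty\Big(\int_0^{\sqrt t}\frac{\tau}{t}\dd\tau+\int_{\sqrt t}^\infty\frac{t}{\tau^3}\dd\tau\Big)=C\|\ell\|_\infty .
\]
We apply (\ref{eq:quad}), first with $j=2$ and then with $j=1$:
\[
\|S_\varepsilon\eta\|_\cR^2\le C\int_0^\infty\|S_\varepsilon\psi(tB)\,\psi(tB)\eta\|_\cR^2\,\frac{\dd t}t\le C\|\ell\|_\infty^2\|\eta\|_\cR^2 .
\]
As $\varepsilon\to0$ we have $S_\varepsilon\eta\to S(B)\eta$ in $X$. By weak compactness, the limit belongs to $\cR$ and satisfies the same bound.\eop

\subparagraph{Step 3: the inclusion, and equality when $R(T)\neq0$.}

The function $e^{a\tau}R(T-\tau)$ is of class $C^1$, and the series in (\ref{eq:k}) is $\tau$ times a continuous function. Therefore
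\[
k(\tau)=-R(T)+b\tau+\tau\ell(\tau),\qquad b\in\RR,\quad \ell\in C[0,T],\quad\ell(0)=0 .
\]
Let $0<\delta\le\min\{1,T\}$. We split the integral in (\ref{eq:Phi}) at $\delta$ and, on $(0,\delta)$, integrate the affine part of $k$ by parts. This gives
\begin{equation}\label{eq:split}
\lambda\Phi(\lambda)=-R(T)+P_\delta(\lambda)+q_\delta(\lambda),
\end{equation}
where $|q_\delta(\lambda)|\le C_\delta e^{-\delta\lambda/2}$ for $\lambda\geq0$ and
\[
P_\delta(\lambda)=b\int_0^\delta e^{-\lambda\tau}\dd\tau+\lambda\int_0^\delta\tau\,\ell(\tau)e^{-\lambda\tau}\dd\tau .
\]
By (\ref{eq:complex}), $q_\delta(B)$ maps $X$ into $\cR$. By Lemmas~\ref{le:R} and~\ref{le:mult}, the norms of $P_\delta(B)$ on $X$ and on $\cR$ are at most $|b|\delta+C\max_{[0,\delta]}|\ell|$, which tends to $0$ with $\delta$.

Let $\xi\in L^2(\Omega)$ and $\eta=B^{-1}\xi$. Lemma~\ref{le:red} and (\ref{eq:split}) show that
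\[
\xi\in\cC(M,T)\quad\Longleftrightarrow\quad\big(P_\delta(B)-R(T)\big)\eta\in\cR .
\]
The condition on the right holds if $\eta\in\cR$. So $\cN_1\subseteq\cC(M,T)$.

If $R(T)\neq0$, we choose $\delta$ such that both norms of $P_\delta(B)$ are less than $|R(T)|$. Then $P_\delta(B)-R(T)$ maps $\cR$ onto $\cR$ and is injective on $X$. The condition on the right now forces $\eta\in\cR$, and so $\cC(M,T)=\cN_1$.

\subparagraph{Step 4: the inclusion is strict when $R(T)=0$.}

Suppose that $R(T)=0$ and $\cC(M,T)=\cN_1$. The space $\cC(M,T)$ is complete in the norm $\|\xi\|_{L^2(\Omega)}+\|\Phi(B)\xi\|_\cR$. By the closed graph theorem, $B^{-1}$ is bounded from this space to $\cR$. For $\xi=\phi_n$ we obtain
\[
\|\phi_n\|_\cR\le C\lambda_n+C\lambda_n|\Phi(\lambda_n)|\,\|\phi_n\|_\cR .
\]
Since $\lambda_n\Phi(\lambda_n)\to0$, it follows that $\|\phi_n\|_\cR=O(\lambda_n)$.

The Fourier coefficients of any $\eta\in C_c^\infty(\Omega)$ are $O(\lambda_n^{-j})$ for every $j$, and $\lambda_n\geq cn^{2/d}$ with $c>0$. So the Fourier series of $\eta$ converges in $\cR$. Thus $C_c^\infty(\Omega)\subset\cR$, which contradicts Lemma~\ref{le:anal}. Item 1 is proved.

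\subparagraph{Step 5: analytic kernels.}

Let $M\not\equiv0$ be analytic on $[0,T]$. It is holomorphic and bounded in a bounded convex complex neighbourhood of $[0,T]$, where convolutions can be taken along segments. Hence $R=\sum_{j\ge1}(-1)^{j-1}M^{\star j}$, its derivative $L$ and the function $k$ in (\ref{eq:k}) are analytic on $[0,T]$.

We claim that $k\not\equiv0$. By (\ref{eq:scalar}) we have $\Phi(0)=1$. If $k\equiv0$, then (\ref{eq:Phi}) gives $e^{aT}=1$, so that $R(0)=a=0$. Since $R\not\equiv0$, we have $R(s)=cs^n+O(s^{n+1})$ with $c\neq0$ and $n\geq1$. The convolution of $L$ with a bounded function is then $O(s^n)$, and (\ref{eq:k}) gives
\[
k(T-s)=Tcn\,s^{n-1}+O(s^n)\qquad(s\to0).
\]
This contradiction proves the claim.

Let $m\geq1$ be the least integer with $k^{(m-1)}(0)\neq0$. Integrating by parts $m$ times on $(0,\delta)$, we find
\[
\lambda^m\Phi(\lambda)=k^{(m-1)}(0)+\int_0^\delta k^{(m)}(\tau)e^{-\lambda\tau}\dd\tau+O(e^{-\delta\lambda/2}).
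\]
The operator defined by the integral has norm $O(\delta)$ on $X$ and on $\cR$. The argument of Step 3, with $\eta=B^{-m}\xi$, gives $\cC(M,T)=\cN_m$. This completes the proof of Theorem~\ref{th:main}.\eop

\subparagraph{The proof of Corollary~\ref{cor}.}

If $\xi\in\cN_m$, then $\eta=A^{-m}\xi$ is holomorphic in $\cE(\Omega)$ by Lemma~\ref{le:anal}, and so is $\xi=\Delta^m\eta$. This proves item 1.

Let $\Omega=(-1,1)$ and $\varpi=1-|x|-|y|$. For $g$ holomorphic in $Q$ and $\beta\geq0$, we have
\begin{equation}\label{eq:HL}
\int_Q|g|^2\varpi^\beta<\infty\quad\Longleftrightarrow\quad\int_Q|g'|^2\varpi^{\beta+2}<\infty .
\end{equation}
For the direct implication, use $|g'(z)|^2\le C\varpi(z)^{-4}\int_{|z'-z|<\varpi(z)/4}|g|^2$ and Fubini's theorem. For the converse, write $z=rp$ with $p\in\partial Q$, so that $\varpi=1-r$ and the area element is a constant multiple of $r\dd r\,|{\rm d}p|$. Then apply Hardy's inequality
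\[
\int_0^1|g(rp)|^2(1-r)^\beta\dd r\le C|g(0)|^2+C\int_0^1|g'(rp)|^2(1-r)^{\beta+2}\dd r
\]
and integrate in $p$, noting that $g'$ is bounded near $0$.

By \cite{HO}, $\xi\in\cN_m$ if and only if $\eta=A^{-m}\xi$ has a holomorphic square integrable extension to $Q$. Since $\xi=\eta^{(2m)}$ and $Q$ is convex, $\eta$ extends holomorphically if and only if $\xi$ does. Item 2 follows from $2m$ applications of (\ref{eq:HL}).\eop

\section{The proof of Theorem~\ref{th:alt}}

We write (\ref{eq:Phi}) as $\Phi(\lambda)=\int e^{-\lambda\tau}\dd\sigma(\tau)$, where $\sigma$ is a finite real measure on $(0,T]$. The function
\[
F(\mu)=\Phi(\mu^2)
\]
is entire, real on $\RR$ and bounded for $|\arg\mu|\le\pi/4$. On the whole space we use the operator $\Phi(-\Delta)\xi=\int G_\tau*\xi\dd\sigma(\tau)$, which is the Fourier multiplier $F(|\zeta|)$.

\begin{Lemma}\label{le:whole}
Let $\xi$ be square integrable, or bounded and continuous, on $\RR^d$. Then $\xi|_\Omega\in\cC(M,T)$ if and only if $(\Phi(-\Delta)\xi)|_\Omega\in\cR$.
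\end{Lemma}
\Proof
The trace of $G_t*\xi$ on $\Gamma$ belongs to $L^2(0,T;L^2(\Gamma))$. Indeed, this function is in $L^2(0,T;H^1(\RR^d))$ in the first case, and is bounded and continuous in the second. By (\ref{eq:heat}), the difference $(G_\tau*\xi)|_\Omega-e^{-\tau B}(\xi|_\Omega)$ is bounded in $\cR$ for $0<\tau\le T$. We integrate it against $\sigma$ and apply Lemma~\ref{le:red}.\eop

\subparagraph{Step 1: unique continuation on the line.}

\begin{Lemma}\label{le:line}
Let $0<\varepsilon<b$. Suppose that $v\in L^2(\RR)$ vanishes on $(-\varepsilon,\varepsilon)$ but not identically on $(0,b)$, and that $V=\Phi(-\partial_s^2)v$ is real analytic on $(-2b,2b)$. Then $\rho>0$.
\end{Lemma}
\Proof
By (\ref{eq:gauss}), for every $g\in L^2(\RR)$ the function $\Phi(-\partial_s^2)g$ extends holomorphically to $\{x+iy:|y|<{\rm dist}(x,{\rm supp}\,g)\}$.

Let $v_1=v{\bf 1}_{(0,b)}$, which is supported in $[\varepsilon,b]$, and let $V_1=\Phi(-\partial_s^2)v_1$. Then $V_1$ is holomorphic for $|y|<\varepsilon-x$ and for $|y|<x-b$. We also have $V_1=V-\Phi(-\partial_s^2)(v-v_1)$, and $v-v_1$ vanishes on $(-\varepsilon,b)$. So $V_1$ is holomorphic for $|y|<\min\{x+\varepsilon,b-x,\varepsilon'\}$, with some $\varepsilon'>0$. These extensions agree where they overlap. Consequently, for a small $\kappa\in(0,1)$, the function $V_1$ is holomorphic in a neighbourhood of
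\[
\{x+iy:\ x\neq b,\ |y|\le\kappa|x-b|\}.
\]
Since $v_1$ has compact support and $\tau\le T$, formula (\ref{eq:gauss}) also shows that $V_1=O(e^{-cx^2})$ at infinity in this set, for some $c>0$.

Let $H(\mu)=\int v_1(b-s)e^{i\mu s}\dd s$. We have
\[
F(\mu)H(\mu)=\int_\RR V_1(b+s)e^{-i\mu s}\dd s
\]
for real $\mu$, and hence for complex $\mu$, both sides being entire. Let $\beta>0$ be the right endpoint of the support of $v_1(b-\cdot)$. We move the path of integration to
\[
s=x-i\kappa\max\{|x|-\beta/2,0\},\qquad x\in\RR ,
\]
leaving the segment $[-\beta/2,\beta/2]$ fixed. If $|{\rm Im}\,\mu|\le\kappa\,{\rm Re}\,\mu$, then ${\rm Im}(\mu s)\le\beta|{\rm Im}\,\mu|/2$ on the new path. Therefore
\begin{equation}\label{eq:FH}
|F(\mu)H(\mu)|\le Ce^{\beta|{\rm Im}\,\mu|/2}\qquad\mbox{for }|{\rm Im}\,\mu|\le\kappa\,{\rm Re}\,\mu .
\end{equation}

On the other hand, $H$ is bounded on $\RR$ and, by the Paley--Wiener theorem, has exponential type exactly $\beta$ in the lower half-plane. For such a function the Ahlfors--Heins theorem \cite[Ch.~7]{Boas} gives
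\[
\lim_{r\to\infty}r^{-1}\log|H(re^{-i\vartheta})|=\beta\sin\vartheta\qquad\mbox{for almost every }\vartheta\in(0,\pi).
\]
We fix such a $\vartheta$ in $(0,\arctan\kappa)$. By (\ref{eq:FH}), $|F(re^{-i\vartheta})|\le Ce^{-c_0r}$ with $c_0=(\beta\sin\vartheta)/4$. The same bound holds on the conjugate ray, because $F$ is real on $\RR$.

Thus $F(\mu)e^{c_0\mu}$ is bounded on the boundary of the sector $|\arg\mu|\le\vartheta<\pi/4$ and grows at most exponentially inside. By the Phragm\'en--Lindel\"of principle it is bounded in the sector. So $\rho\geq c_0$.\eop

\subparagraph{Step 2: the proof of item 1.}

Let $\xi\in\cC(M,T)$ be nonzero and vanish on a nonempty open set. We shall prove that $\rho>0$, using the wave equation to pass to one variable.

We extend $\xi$ by zero. By Lemmas~\ref{le:whole} and~\ref{le:anal}, $u=\Phi(-\Delta)\xi$ is analytic in $\Omega$. Let $Z$ be the largest open subset of $\Omega$ on which $\xi$ vanishes. Since $\Omega$ is connected, there is $p\in\Omega\cap\partial Z$. The function $\xi$ does not vanish identically in any neighbourhood of $p$. On $\RR^d\times\RR$, let
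\[
W(\cdot,s)=\cos(s\sqrt{-\Delta})\,\xi,\qquad U(\cdot,s)=\cos(s\sqrt{-\Delta})\,u .
\]
By the Cauchy--Kovalevskaya theorem and finite speed of propagation, there is $b>0$ such that $U$ is analytic for $|x-p|<2b$, $|s|<2b$.

We choose $x_0\in Z$ with $|x_0-p|<b$, and $\varepsilon\in(0,b)$ such that $\{|x-x_0|<2\varepsilon\}\subset Z$. Let $O=\{|x-x_0|<\varepsilon\}$. Then $W=0$ on $O\times(-\varepsilon,\varepsilon)$. By the Holmgren--John theorem \cite{John}, a solution of the wave equation which vanishes on $O\times(-b,b)$ also vanishes for $|x-x_0|+|s|<b$. For $W$ this would give $\xi=0$ near $p$. So $W$, which is even in $s$, does not vanish identically on $O\times(0,b)$.

Hence there is $\chi\in C_c^\infty(O)$ such that $v(s)=\int W(x,s)\chi(x)\dd x$ vanishes on $(-\varepsilon,\varepsilon)$ but not identically on $(0,b)$. The function $V(s)=\int U(x,s)\chi(x)\dd x$ is analytic on $(-2b,2b)$. Parseval's formula in polar coordinates gives
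\[
v(s)=\int_0^\infty\gamma(\mu)\cos(s\mu)\dd\mu,\qquad V(s)=\int_0^\infty F(\mu)\gamma(\mu)\cos(s\mu)\dd\mu ,
\]
where
\[
\gamma(\mu)=(2\pi)^{-d}\mu^{d-1}\int_{|\omega|=1}\hat\xi(\mu\omega)\hat\chi(-\mu\omega)\dd\omega
\]
is bounded and rapidly decreasing. So $v\in L^2(\RR)$ and $V=\Phi(-\partial_s^2)v$. Lemma~\ref{le:line} gives $\rho>0$.

\subparagraph{Step 3: the proof of item 2.}

Suppose that the system is null controllable and that $\Omega$ contains a ball of radius $r$, which we may take centred at $0$. We prove that $\rho\geq r$.

We define $\xi\in L^2(\RR^d)$ by $\hat\xi(\zeta)=(1+|\zeta|)^{-d-1}\,{\rm sgn}\,F(|\zeta|)$. Then $u=\Phi(-\Delta)\xi$ has a nonnegative integrable Fourier transform. So $s\mapsto u(s,0,\dots,0)$ is the Fourier transform of a finite positive measure. By Lemmas~\ref{le:whole} and~\ref{le:anal}, it extends holomorphically to $|{\rm Re}\,s|+|{\rm Im}\,s|<r$.

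We use the L\'evy--Raikov theorem \cite[Theorem~7.1.1]{Lukacs}. If the Fourier transform of a finite positive measure is holomorphic near $0$, then the Fourier integral converges absolutely in a horizontal strip around $\RR$, and the purely imaginary boundary points of the maximal such strip are singular points. It follows that
\[
\int_{\RR^d}|F(|\zeta|)|\,(1+|\zeta|)^{-d-1}e^{c\zeta_1}\dd\zeta<\infty\qquad(0<c<r).
\]
Restricting the integral to narrow cones around the positive $\zeta_1$-axis, we get $\int_1^\infty|F(\mu)|e^{c\mu}\dd\mu<\infty$ for every $c<r$.

Each derivative of $F$ is bounded on $[1,\infty)$, because $F$ is bounded for $|\arg\mu|\le\pi/4$. On the intervals $[\mu,\mu+1]$ we apply the interpolation inequality
\[
\|F\|_\infty\le C_N\big(\|F\|_1+\|F\|_1^{N/(N+1)}\|F^{(N)}\|_\infty^{1/(N+1)}\big).
\]
It gives $\rho\geq cN/(N+1)$ for every $N$ and every $c<r$. So $\rho\geq r$.

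\subparagraph{Step 4: the proof of item 3.}

Let $r_0=({\rm diam}\,\Omega)/2<r<\rho$. We first show that plane waves, restricted to $\Omega$, belong to $\cR$ and satisfy
\begin{equation}\label{eq:plane}
\|e^{i\zeta\cdot x}\|_\cR\le Ce^{r|\zeta|},\qquad\zeta\in\RR^d .
\end{equation}
Write $\zeta=\mu\omega$ with $\mu\geq0$ and $|\omega|=1$. There is a real constant $c_\omega$ such that $s(x)=\omega\cdot x-c_\omega$ satisfies $|s|\le r_0$ on $\overline\Omega$.

If $p^2\in i\RR$, then $e^{ps(x)+p^2(t-1)}$ solves the heat equation and has modulus at most $e^{r_0|{\rm Re}\,p|}$ on $\overline\Omega\times[0,1]$. By (\ref{eq:heat}) and (\ref{eq:cost}) with $t=1$, we have $\|e^{ps}\|_\cR\le Ce^{r_0|{\rm Re}\,p|}$.

Let $z$ lie on a side of the square $|{\rm Re}\,z|+|{\rm Im}\,z|=r$, and let $n$ be the outer unit normal to that side, regarded as a complex number. Then $\bar n^2\in i\RR$, $|{\rm Re}\,\bar n|=1/\sqrt2$ and ${\rm Re}(\bar nz)=r/\sqrt2$. So
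\[
\frac1{z-s}=\bar n\int_0^\infty e^{-q\bar nz}e^{q\bar ns}\dd q,\qquad
\Big\|\frac1{z-s}\Big\|_\cR\le C\int_0^\infty e^{-q(r-r_0)/\sqrt2}\dd q .
\]
The bound is independent of $z$ and $\omega$. Since $|e^{i\mu z}|\le e^{r\mu}$ on the square, the Cauchy formula $e^{i\mu s}=(2\pi i)^{-1}\oint e^{i\mu z}(z-s)^{-1}\dd z$ gives (\ref{eq:plane}).

Now let $\xi\in L^2(\Omega)$ be extended by zero. Since $r<\rho$, the integral
\[
\Phi(-\Delta)\xi=(2\pi)^{-d}\int_{\RR^d}F(|\zeta|)\hat\xi(\zeta)e^{i\zeta\cdot x}\dd\zeta ,
\]
restricted to $\Omega$, converges absolutely in $\cR$. By Lemma~\ref{le:whole}, $\xi\in\cC(M,T)$.

\subparagraph{Step 5: every value of $\rho$ occurs.}

Let $M$ vanish on $[0,T/2]$. On $[0,T]$ we then have $R=M$ and $L\star L=R\star L=0$, and $a=0$. With $g(\tau)=\tau M(T-\tau)$, formula (\ref{eq:k}) reduces to $k=-g'$. Hence
\begin{equation}\label{eq:ex}
\Phi(\lambda)=e^{-\lambda T}-\lambda\int_0^Tg(\tau)e^{-\lambda\tau}\dd\tau .
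\end{equation}
If $M(T)\neq0$ then $\rho=0$. If $M$ vanishes near $T$ then $\rho=+\infty$. Given $0<c<\infty$, we choose $M\in C^\infty[0,T]$ such that $g(\tau)=\tau^{-1/2}e^{-c^2/4\tau}$ for small $\tau>0$. Since
\[
\int_0^\infty\tau^{-1/2}e^{-c^2/4\tau-\mu^2\tau}\dd\tau=\frac{\sqrt\pi}{\mu}\,e^{-c\mu},
\]
we get $F(\mu)=-\sqrt\pi\,\mu e^{-c\mu}+O(e^{-\delta\mu^2})$ for some $\delta>0$. So $\rho=c$, and Theorem~\ref{th:alt} is proved.\eop

\begin{Remark}{\rm
In item 1 of Theorem~\ref{th:alt}, unique continuation cannot be improved to analyticity. In (\ref{eq:ex}), take $g(\tau)=\tau^3\sin(\log\tau)$ for small $\tau$, which corresponds to a $C^1$ kernel. Then $\Phi(\lambda)=c\lambda^{-3}\sin(\log\lambda-\vartheta)+O(e^{-\delta\lambda})$ with $c\neq0$, $\vartheta\in\RR$ and $\delta>0$. So $\rho=0$, and $F$ has positive zeros $\mu_n$ with $\mu_{n+1}\geq2\mu_n$. The lacunary series $\xi(x)=\sum\mu_n^{-1/2}\cos(\mu_nx_1)$ is bounded, continuous and nowhere differentiable. It satisfies $\Phi(-\Delta)\xi=0$, so its restriction to $\Omega$ can be controlled to zero at time $T$ by Lemma~\ref{le:whole}.}
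\end{Remark}

\begin{thebibliography}{99}

\bibitem{AFS} B. Allal, G. Fragnelli, J. Salhi, Null controllability for the singular heat equation with a memory term, arXiv:2005.04442.

\bibitem{Boas} R.P. Boas, {\em Entire Functions.} Academic Press, New York, 1954.

\bibitem{DE} J. Dard\'e, S. Ervedoza, On the reachable set for the one-dimensional heat equation, {\em SIAM J. Control Optim.} 56 (2018) 1692--1715.

\bibitem{ELT} S. Ervedoza, K. Le Balc'h, M. Tucsnak, Reachability results for perturbed heat equations, {\em J. Funct. Anal.} 283 (2022) 109666.

\bibitem{FZ} E. Fern\'andez-Cara, E. Zuazua, The cost of approximate controllability for heat equations: the linear case, {\em Adv. Differential Equations} 5 (2000) 465--514.

\bibitem{GI} S. Guerrero, O.Yu. Imanuvilov, Remarks on non controllability of the heat equation with memory, {\em ESAIM Control Optim. Calc. Var.} 19 (2013) 288--300.

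\bibitem{Haase} M. Haase, {\em The Functional Calculus for Sectorial Operators.} Birkh\"auser, Basel, 2006.

\bibitem{HP12} A. Halanay, L. Pandolfi, Lack of controllability of the heat equation with memory, {\em Systems Control Lett.} 61 (2012) 999--1002.

\bibitem{HP14} A. Halanay, L. Pandolfi, Lack of controllability of thermal systems with memory, arXiv:1304.1386; revised version in {\em Evol. Equ. Control Theory} 3 (2014) 485--497.

\bibitem{HP15} A. Halanay, L. Pandolfi, Approximate controllability and lack of controllability to zero of the heat equation with memory, {\em J. Math. Anal. Appl.} 425 (2015) 194--211; arXiv:1404.2745.

\bibitem{HO} A. Hartmann, M.-A. Orsoni, Separation of singularities for the Bergman space and application to control theory, {\em J. Math. Pures Appl.} 150 (2021) 181--201.

\bibitem{John} F. John, On linear partial differential equations with analytic coefficients. Unique continuation of data, {\em Comm. Pure Appl. Math.} 2 (1949) 209--253.

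\bibitem{Lukacs} E. Lukacs, {\em Characteristic Functions,} 2nd ed. Griffin, London, 1970.

\bibitem{Mc} A. McIntosh, Operators which have an $H_\infty$ functional calculus, {\em Proc. Centre Math. Anal. Austral. Nat. Univ.} 14 (1986) 210--231.

\bibitem{P19} L. Pandolfi, Controllability properties for equations with memory of fractional type, arXiv:1904.03940.

\bibitem{SV} D.A. Souza, R. Vanlaere, Lack of null-controllability and of regularizing effect for the heat equation with space-dependent memory, arXiv:2612.26463.

\bibitem{SW} A. Strohmaier, A. Waters, Analytic properties of heat equation solutions and reachable sets, {\em Math. Z.} 302 (2022) 259--274; arXiv:2006.05762.

\bibitem{TG} Q. Tao, H. Gao, On the null controllability of heat equation with memory, {\em J. Math. Anal. Appl.} 440 (2016) 1--13.

\bibitem{WZZ1} G. Wang, Y. Zhang, E. Zuazua, Flow decomposition for heat equations with memory, {\em J. Math. Pures Appl.} 158 (2022) 183--215; arXiv:2101.09867.

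\bibitem{WZZ2} G. Wang, Y. Zhang, E. Zuazua, Observability for heat equations with time-dependent analytic memory, arXiv:2101.10615.

\end{thebibliography}
\end{document}
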